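# Graph Identification with Extended Persistence: Three Graph-Dependent Filters Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Extended persistence diagrams are a common way to summarize graphs for learning. We ask how many of them are needed to identify a graph exactly when the node filter functions may depend on the graph. We prove that every simple graph has three filters, computable in linear time, under which no other graph on the same nodes has the same three diagrams. One filter is not always enough. Ordinary persistence needs $\Omega(n/\log n)$ filters for some $n$-node graphs. A deterministic procedure that chooses filters from earlier diagrams alone needs $\Omega(\log\log n)$. For simplicial complexes of dimension at most a fixed $d\ge2$ on $n$ given nodes, we determine the worst-case number of complex-dependent filters up to logarithmic factors. It is $n^{d-1}$ for extended persistence, while ordinary persistence needs $\Omega(n^d/\log n)$.

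## 1 Introduction

Many learning methods describe a graph through a few topological summaries. For link prediction, Yan et al. (2021) take the vicinity graph of two target nodes, filter it by the sum of the distances to the targets, and compute its extended persistence diagram. The loops in this diagram are meant to express how richly the targets are connected. The authors note that the filter could be learned instead, but set this aside because of its cost. Later experiments found that learned filters help on some benchmarks (Yan et al., 2025).

This raises a basic question: *with the best choice of filters, how much of a graph do its diagrams retain?* A filter acts only through the order it puts on the $n$ nodes, and an order has $O(n\log n)$ bits. A graph has $\binom n2$ bits, and many graphs can share a diagram.

We show that three diagrams retain everything. We say that filters $f_1,\dots,f_k$ *determine* a graph $G$ if every other graph on the same nodes has a different diagram under at least one $f_i$. The filters may be chosen for $G$. However, the same filters are applied to every competing graph, so nothing is gained by encoding $G$ in the filter values. The definition extends to simplicial complexes of dimension at most $d$.

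Our results are the following.

- **Three filters determine every graph** (Theorem 1). They come from one depth-first search and need no training. Six filters suffice if they must stay within a bounded distance of the hop-distance filter used for link prediction (Theorem 2).
- **The exponent in every dimension.** For fixed $d\ge2$, every complex of dimension at most $d$ is determined by $O(n^{d-1}\log n)$ filters, and some need $\Omega(n^{d-1}/\log n)$ (Theorems 3 and 4).
- **Both ingredients are necessary.** No constant bound for graphs holds with ordinary persistence (Theorem 4). None holds for filters chosen deterministically from earlier diagrams alone (Theorem 5).

| Worst-case number of filters | Ordinary persistence | Extended persistence |
|---|---|---|
| Graphs, $n\ge5$ | $\Omega(n/\log n)$ | 2 or 3 |
| Complexes of dimension $\le d$, fixed $d\ge2$ | $\Omega(n^d/\log n)$ | $\Omega(n^{d-1}/\log n)$ and $O(n^{d-1}\log n)$ |

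These statements concern exact diagrams on a known node set. We make no claim about fixed-size vectorizations such as persistence images. Our filters also break ties between nodes arbitrarily, so they are not permutation equivariant.

**Outline.** Section 2 discusses earlier work. Section 3 fixes definitions and lists what we read from a diagram. Section 4 constructs the filters and proves their correctness. Section 5 gives the lower bounds. The Appendix contains the full proof for complexes.

## 2 Related Work

**Expressiveness of topological features.** Hofer et al. (2020) introduced learned filters for graphs. Zhang et al. (2022) combined them with extended persistence and showed that suitable filters reveal cycle lengths and component sizes. Immonen et al. (2023) characterized when color-based filtrations separate two graphs. Ballester and Rieck (2023) and Yan et al. (2025) compared persistence with the Weisfeiler–Lehman hierarchy. These works separate pairs of graphs or recover particular invariants. We need one small set of filters that separates a graph from all others at once.

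**Reconstruction from diagrams.** Height functions in all directions determine an embedded complex (Turner et al., 2014), and finitely many suffice under geometric assumptions (Curry et al., 2022). A set of diagrams that determines a complex is called *faithful*, and Fasy et al. (2024) study how small such sets can be.

For a graph with $n$ nodes and $m$ edges in $\mathbf R^D$, Belton et al. (2020) use $n^2-n+D+1$ diagrams. Fasy et al. (2022) use $O(D+m\log n)$. For a $d$-dimensional complex with $N$ simplices, Fasy et al. (2019) give a faithful set of size $O(2^dN+D)$, where $N$ can have order $n^{d+1}$.

Those results use ordinary diagrams with their diagonal points, and they also recover node positions. We take the nodes as known and allow arbitrary node filters, as in graph learning. Arbitrary filters are height functions when the nodes are affinely independent. To our knowledge, no constant bound was known in this setting.

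**Techniques we borrow.** Reading degrees from a diagram, and comparing them across filters to detect edges, is due to Belton et al. (2020). We use standard properties of depth-first search (Tarjan, 1972). The Appendix adapts the sampling of greedy bases from Karger et al. (1995) and the sampling of nodes for fault tolerance from Dinitz and Krauthgamer (2011).

## 3 Identification with Persistent Homology

### 3.1 Extended Persistent Homology

Fix a set $V$ of $n$ nodes. All complexes under comparison have node set $V$, and a graph is a complex of dimension at most one. We write $K[X]$ for the subcomplex induced on $X\subseteq V$. Homology has coefficients in $\mathbf Z/2$.

A *filter* is an injective function $f:V\to\mathbf R$. We often specify it by listing the nodes in increasing order. A *prefix* is a set $\{f\le b\}$, and an *interval* is a set $\{a\le f\le b\}$.

Extended persistence (Cohen-Steiner et al., 2009) follows the groups $H_*(K[f\le b])$ as $b$ increases, and then the groups $H_*(K,K[f\ge a])$ as $a$ decreases. Its *diagram* records the birth, death, dimension and type of each class. The type is *ascending* if both events lie in the first half, *descending* if both lie in the second, and *extended* otherwise.

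We discard ascending and descending points on the diagonal and keep all extended points. For a graph, the one-dimensional extended points are called *loop points*. The *ordinary diagram* uses only the first half of the sequence.

**Definition.** Fix $d\ge1$. Filters $f_1,\dots,f_k$ *determine* a complex $K$ of dimension at most $d$ if no other complex of dimension at most $d$ on $V$ has the same diagram as $K$ under every $f_i$. For graphs we take $d=1$.

### 3.2 Information in a Single Diagram

Let $z_K(X)$ be the dimension of the space of $d$-cycles of $K[X]$. In a graph, the *lower degree* $\ell_f(v)$ is the number of neighbors of $v$ with a smaller filter value.

**Lemma 1.** *Let $K$ have dimension at most $d$. Its diagram under $f$ gives:*

*(a) the Euler characteristic $\chi(K[X])$ of every prefix $X$, and hence all lower degrees if $K$ is a graph;*

*(b) the number $z_K(X)$ for every interval $X=\{a\le f\le b\}$. It equals the number of $d$-dimensional extended points with birth at most $b$ and death at least $a$.*

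*Proof.* The first half of the sequence gives the Betti numbers of each prefix, and so its Euler characteristic. In a graph, adding $v$ changes this number by $1-\ell_f(v)$. This proves (a).

There are no $(d+1)$-simplices, so $H_d$ of any subcomplex is its space of $d$-cycles. In particular, $H_d(K[f\le b])$ injects into $H_d(K)$. The number of points described in (b) is therefore the dimension of the kernel of
$$H_d(K[f\le b])\to H_d(K,K[f\ge a]).$$
By the exact sequence of the pair, this kernel consists of the cycles that lie in both $K[f\le b]$ and $K[f\ge a]$. These are the cycles of $K[X]$. ∎

A diagram cannot see a *monotone subdivision*, in which an edge $xy$ is replaced by a path from $x$ to $y$ along which $f$ is monotone. Indeed, the diagram is that of the piecewise linear extension of $f$, and the two spaces are related by a homeomorphism that preserves function values.

## 4 Three Filters for Every Graph

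We use one filter to display the edges outside a spanning forest as loop points. Two more filters force every competing graph to have the same depth-first forest.

### 4.1 The Algorithm

> **Algorithm 1: Three Filters**
>
> **Input:** a graph $G$.
>
> 1. Run a depth-first search of $G$, obtaining a rooted spanning forest $T$. Let $f(v)$ be the rank of $v$ in discovery order and $\pi(v)$ its rank in finishing order.
> 2. For $s\in\{0,1\}$, define the *center* $c_s(v)$. It is $v$ if $v$ is a root or $\mathrm{depth}(v)\equiv s\pmod 2$. Otherwise it is the parent of $v$.
> 3. Let $g_s$ list the nodes by decreasing $\pi(c_s(v))$. Among nodes with the same center, put the center last.
>
> **Output:** $f,g_0,g_1$.

As an example, take the graph with edges $u_1u_3,u_2u_3,u_1u_4,u_2u_4,u_3u_4$ from Yan et al. (2021). One search follows the path $u_1u_3u_2u_4$ and gives
$$f=(u_1,u_3,u_2,u_4),\quad g_0=(u_3,u_1,u_4,u_2),\quad g_1=(u_1,u_2,u_3,u_4).$$
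Each edge of the path is reversed by $g_0$ or $g_1$. The loop points under $f$ are $(4,1)$ and $(4,2)$, which are the remaining edges $u_1u_4$ and $u_3u_4$.

**Complexity of Algorithm 1.** The search and two bucket sorts take $O(n+m)$ time. The proof below uses only the lower degrees under the three filters and the loop points under $f$. By Lemma 4, these can also be computed in $O(n+m)$ time.

### 4.2 The Correctness of Algorithm 1

**Theorem 1.** *Every simple graph $G$ is determined by the three filters that Algorithm 1 computes from $G$.*

Call two nodes *unrelated* if neither is an ancestor of the other in $T$. A graph *fits* $T$ if it contains $T$ and has no edge between unrelated nodes. The graph $G$ fits its depth-first forest.

Lemmas 2 and 3 show that any graph with the same diagrams also fits $T$. Lemma 4 then identifies its remaining edges. For $f(x)<f(y)$, we say that $g_s$ *inverts* the pair $xy$ if $g_s(y)<g_s(x)$.

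**Lemma 2.** *Let $f(x)<f(y)$.*

*(i) If $x$ is the parent of $y$, then $\pi(x)>\pi(y)$ and some $g_s$ inverts $xy$.*

*(ii) If $x$ and $y$ are unrelated, then $\pi(x)<\pi(y)$ and some $g_s$ inverts $xy$.*

*(iii) In all other cases, neither $g_0$ nor $g_1$ inverts $xy$.*

*Proof.* (i) A parent finishes after its child. For $s\equiv\mathrm{depth}(x)$, both nodes have center $x$, so $g_s$ lists $y$ before $x$.

(ii) Let $x'$ and $y'$ be the children of the lowest common ancestor whose subtrees contain $x$ and $y$. If $x$ and $y$ lie in different trees, let $x'$ and $y'$ be the two roots. The subtree of $x'$ is finished before that of $y'$ is entered, so $\pi(x)<\pi(y)$.

The nodes $x'$ and $y'$ have equal depth. Let $s$ be its parity. Both nodes are then their own centers, so $c_s(x)$ and $c_s(y)$ stay in the respective subtrees. Hence $\pi(c_s(x))<\pi(c_s(y))$, and $g_s$ lists $y$ first.

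(iii) Here $x$ is an ancestor of $y$ at distance at least two. For either $s$, the node $c_s(x)$ is a proper ancestor of $c_s(y)$ and finishes later. So $g_s$ lists $x$ first. ∎

**Lemma 3.** *If a graph $H$ has the same lower degrees as $G$ under $f$, $g_0$ and $g_1$, then $H$ fits $T$.*

*Proof.* For any graph $H$ on $V$, use its lower degrees to define
$$\Phi(H)=\sum_{v\in V}\pi(v)\,\bigl(\ell_{g_0}(v)+\ell_{g_1}(v)-2\ell_f(v)\bigr).$$
Consider an edge $xy$ with $f(x)<f(y)$. It is counted in $\ell_f(y)$. It is counted in $\ell_{g_s}(x)$ if $g_s$ inverts it, and in $\ell_{g_s}(y)$ otherwise. Therefore
$$\Phi(H)=\sum_{xy\in E(H)}w(xy),\qquad w(xy)=\bigl(\pi(x)-\pi(y)\bigr)\cdot\bigl|\{s: g_s\text{ inverts }xy\}\bigr|.$$

By Lemma 2, $w$ is positive on the edges of $T$, negative on unrelated pairs, and zero on all other pairs. The maximizers of $\Phi$ are thus exactly the graphs that fit $T$. The graph $G$ is a maximizer, and the hypothesis gives $\Phi(H)=\Phi(G)$. ∎

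**Lemma 4.** *If $H$ fits $T$, then for every interval $I$ of $f$, the number $z_H(I)$ counts the edges of $H[I]$ outside $T$. Equivalently, the loop points under $f$ are the pairs $(f(y),f(x))$ for $xy\in E(H)\setminus E(T)$ with $f(x)<f(y)$.*

*Proof.* Let $xy$ be an edge of $H[I]$ with $f(x)<f(y)$. Then $x$ is an ancestor of $y$. Discovery ranks increase along the tree path from $x$ to $y$, so this path lies in $I$. It follows that the forest $T[I]$ has the same components as $H[I]$. The cycle rank of $H[I]$ is therefore the number of its remaining edges. Taking differences in $a$ and $b$ in Lemma 1(b) gives the second statement. ∎

*Proof of Theorem 1.* Suppose $H$ has the same three diagrams as $G$. By Lemmas 1(a) and 3, both graphs fit $T$. By Lemma 4, they have the same edges outside $T$. So $H=G$. ∎

The graph can also be read back in linear time. When $v$ joins a superlevel set of $f$, it merges the subtrees of its children. The number of components thus changes by one minus the number of children of $v$. These changes are visible in the diagram, and child counts in discovery order specify $T$. The loop points supply the other edges.

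### 4.3 Filters Close to a Distance Function

For link prediction, one may want filter values that still reflect the distance to the targets.

**Theorem 2.** *Let $G$ be a simple graph and $\lambda>0$. Let $\varphi:V\to\mathbf R$ satisfy $|\varphi(x)-\varphi(y)|\le\lambda$ on every edge of $G$. Then $G$ is determined by six filters, each differing from $\varphi$ by less than $2\lambda$ at every node.*

The sum of hop distances to two targets satisfies the hypothesis with $\lambda=2$.

*Proof.* For each offset $j\in\{0,1\}$, split $V$ into the bands
$$B_i=\{v:(2i+j)\lambda\le\varphi(v)<(2i+j+2)\lambda\},\qquad i\in\mathbf Z.$$
Run Algorithm 1 on each $G[B_i]$, and realize its three orders by values in the range that defines $B_i$. Combining the bands gives three filters on $V$ for each offset.

Suppose $H$ has the same six diagrams as $G$, and fix an offset. No pair from different bands is inverted, so such pairs have weight zero in the proof of Lemma 3. That proof shows that each $H[B_i]$ fits the depth-first forest of $G[B_i]$. Lemmas 1(b) and 4, applied to intervals inside $B_i$, give $H[B_i]=G[B_i]$.

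Along an edge of $G$, the integer $\lfloor\varphi/\lambda\rfloor$ changes by at most one. So every edge lies inside a band for one of the offsets, and $E(G)\subseteq E(H)$. The lower degrees show that the two edge sets have equal size. ∎

### 4.4 Simplicial Complexes

**Theorem 3.** *Fix $d\ge2$. Every complex $K$ of dimension at most $d$ on $n$ nodes is determined, among such complexes, by $O(n^{d-1}\log n)$ filters that depend on $K$.*

The proof, given in the Appendix, has three steps.

- Sampling replaces the depth-first forest by a sparse set $C$ of $d$-simplices. This set accounts for the boundary rank of every induced subcomplex that we will examine.
- Euler characteristics of links force a competitor to contain $C$ and to have the same lower-dimensional simplices.
- The competitor then has at least as many $d$-simplices as $K$ in each examined subcomplex. Averaging turns these inequalities into equalities, and inclusion–exclusion recovers every simplex.

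## 5 Lower Bounds

### 5.1 One Filter Is Not Enough

**Proposition 1.** *For $n\ge5$, a five-cycle with $n-5$ isolated nodes is not determined by any single filter.*

*Proof.* Local minima and maxima alternate on a cycle, so their total number is even. Some node $r$ of the five-cycle therefore has neighbors $x,y$ with $f(x)<f(r)<f(y)$. The other path from $x$ to $y$ has an edge $x'y'$ with $f(x')<f(r)<f(y')$.

Replace the path $xry$ by the edge $xy$, and subdivide $x'y'$ by $r$. The new graph differs from the old one, but both are monotone subdivisions of the same graph. ∎

### 5.2 Extended versus Ordinary Persistence

**Theorem 4.** *Fix $d\ge1$. Some complex of dimension $d$ on $n$ nodes needs $\Omega(n^{d-1}/\log n)$ filters to be determined. With ordinary diagrams in place of extended ones, some such complex needs $\Omega(n^d/\log n)$ filters.*

*Proof.* Split $V$ into $d+1$ parts of nearly equal size. Call a set *rainbow* if it has exactly one node in each part. Let $\mathcal K$ be the family of complexes that consist of all non-rainbow sets of at most $d+1$ nodes and an arbitrary collection of rainbow sets. Then $\log|\mathcal K|=\Omega(n^{d+1})$.

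Suppose $k$ filters determine each member of $\mathcal K$. A member is then specified by $k$ node orders and its diagrams under them. Hence
$$|\mathcal K|\le(n!\,M)^k,$$
where $M$ is the largest number of distinct diagrams that $\mathcal K$ produces under one order.

An extended diagram is a table of $O(n^2)$ multiplicities, each of size $n^{O(1)}$. So $\log M=O(n^2\log n)$, which proves the first claim.

For the second claim, fix an order. We show that the ordinary diagram of $K\in\mathcal K$ depends only on the number of rainbow simplices in each prefix $X$.

Let $\sigma,\sigma'\subseteq X$ be rainbow sets that differ in one node. All other $(d+1)$-subsets of $\sigma\cup\sigma'$ are non-rainbow. Since $\partial\partial(\sigma\cup\sigma')=0$, the chain $\partial\sigma+\partial\sigma'$ is a boundary in $K[X]$. Any two rainbow subsets of $X$ are connected by such replacements. This leaves two possibilities for the space of $(d-1)$-boundaries of $K[X]$:

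- If $K[X]$ has no rainbow simplex, the space is spanned by the boundaries of the non-rainbow $(d+1)$-subsets of $X$.
- Otherwise, it is spanned by the boundaries of all $(d+1)$-subsets of $X$.

All other cycle and boundary spaces below dimension $d$ are the same throughout $\mathcal K$. The rainbow counts therefore fix the persistence modules below dimension $d$. In dimension $d$ all maps are injective, and the counts fix the dimensions by rank–nullity.

Each node adds at most $n^d$ rainbow simplices. Thus $M\le(n^d+1)^n$, and the second claim follows. ∎

Superlevel diagrams are ordinary diagrams of $-f$, so allowing them changes the bound by at most a factor of two.

### 5.3 Filters Chosen from Earlier Diagrams

Algorithm 1 reads the edges of the graph. We now show that feedback from earlier diagrams cannot replace this access.

**Theorem 5.** *Fix $\varepsilon>0$ and let $n$ be large. Suppose a deterministic procedure chooses $k\le(1-\varepsilon)\log_2\log_2n$ filters, each from $V$ and the earlier diagrams alone. Then two different disjoint unions of paths on $V$ give it identical diagrams.*

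*Proof.* Let $t=k+2$. An adversary maintains a list of *free* nodes, a fixed graph on the other nodes, and several *slots*, each an ordered pair $(x,y)$ of non-free nodes. A *candidate* graph assigns every free node to a slot and joins $x$ to $y$ through the assigned nodes in list order. Initially there are $t$ disjoint slots, no fixed edges, and $s_0=n-2t$ free nodes. All candidates are disjoint unions of paths.

Suppose there are $s\ge16t^2$ free nodes when a filter is presented. The adversary does the following.

1. It selects a sublist of length at least $\sqrt s$ on which the filter is monotone (Erdős and Szekeres, 1935).
2. It permanently assigns all other free nodes to one slot and closes that slot.
3. If $t'$ slots remain, it gives each of them one of the first $t'$ and one of the last $t'$ nodes of the sublist. These nodes are joined to $x$ and $y$, respectively, and become the new ends of the slot.

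Every new candidate is an old candidate, so all earlier answers remain valid. Under the current filter, the new candidates are monotone subdivisions of one graph. The adversary returns their common diagram.

At least $\sqrt s-2t\ge\sqrt s/2$ nodes remain free. So the numbers of free nodes satisfy $4s_{j+1}\ge\sqrt{4s_j}$. For large $n$ we have $4s_0\ge n$ and $n^{2^{-k}}\ge64t^2$. By induction, $4s_j\ge n^{2^{-j}}\ge64t^2$ for all $j\le k$.

After $k$ filters, two slots and at least one free node remain. Hence there are at least two candidates. ∎

## 6 Conclusion

Three filters chosen from a graph make its extended persistence diagrams a complete description of it. This constant bound requires both the extended sequence and access to the edges. In every fixed dimension, extended persistence saves a factor of nearly $n$ over ordinary persistence. We leave open whether two filters always suffice for graphs, and whether the factor $\log^2n$ between Theorems 3 and 4 can be removed.

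## Appendix

This appendix proves Theorem 3. Fix $d\ge2$ and a complex $K$ of dimension at most $d$ on $n\ge d+1$ nodes. Constants may depend on $d$.

Let $e_K(X)$ be the number of $d$-simplices of $K[X]$, and let $r_K(X)$ be the rank of their boundaries. Then
$$e_K(X)=z_K(X)+r_K(X).\tag{1}$$
A *facet* of a $d$-simplex is a subset of $d$ of its nodes. We set
$$t=\lceil20d\ln(n+1)\rceil,\qquad p=\frac1{3t}.$$

### A.1 A Sparse Set of Simplices

Fix a total order on the $d$-simplices of $K$. The *greedy basis* $B(X)$ consists of the $d$-simplices of $K[X]$ whose boundary is not spanned by the boundaries of earlier $d$-simplices of $K[X]$. Its boundaries are independent, and $|B(X)|=r_K(X)$. The definition also gives
$$\sigma\subseteq X\subseteq Y\ \text{ and }\ \sigma\notin B(X)\quad\Longrightarrow\quad\sigma\notin B(Y).\tag{2}$$

Let $R$ contain each node independently with probability $p$. Define
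$$C=\{\sigma:\ \Pr[\sigma\in B(R\cup\sigma)]\ge1/2\},$$
where $\sigma$ ranges over the $d$-simplices of $K$.

**Lemma 5.** *Each simplex of $C$ can be assigned to one of its facets so that no facet receives more than $6t$ simplices.*

*Proof.* Let $C'\subseteq C$, and let $F$ be the set of facets of its members. The simplices of $C'\cap B(R)$ have independent boundaries, supported on the members of $F$ contained in $R$. Their number is therefore at most the number of those members.

For $\sigma\in C$,
$$\Pr[\sigma\in B(R)]=p^{d+1}\Pr[\sigma\in B(R\cup\sigma)]\ge p^{d+1}/2.$$
Taking expectations gives $|C'|\,p^{d+1}/2\le|F|\,p^d$, that is, $|C'|\le6t|F|$. Hall's theorem, applied with $6t$ copies of each facet, gives the assignment. ∎

A *base order* is an order of $V$ divided into consecutive left, middle and right parts. An interval is *long* if it contains the whole middle part.

**Lemma 6.** *There are $t$ base orders with the following properties.*

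*(a) Every set of $d+1$ nodes meets both the left and the right part of some base order.*

*(b) If $I$ is a long interval of a base order and $|A|\le d-1$, then $B(I\setminus A)\subseteq C$.*

*Proof.* For each order, assign every node independently and uniformly to one of the three parts, and order each part arbitrarily. A given set of $d+1$ nodes meets both outer parts with probability at least $2/9$. So (a) fails with probability at most $n^{d+1}(7/9)^t$.

Since $1-(1-p)^t\le1/3$, we can generate the middle part so that it contains $t$ independent copies $R_1,\dots,R_t$ of $R$. Fix a $d$-simplex $\sigma\in K\setminus C$ and a set $A$ of at most $d-1$ nodes. Call $R_i$ *good* if $R_i\cap A=\emptyset$ and $\sigma\notin B(R_i\cup\sigma)$. Each copy is good with probability at least $1/2-(d-1)p\ge1/4$.

Suppose some $R_i$ is good, and let $I$ be a long interval with $\sigma\subseteq I\setminus A$. Then $R_i\cup\sigma\subseteq I\setminus A$, so (2) gives $\sigma\notin B(I\setminus A)$.

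There are at most $(n+1)^{2d}$ choices of $(\sigma,A)$ for each order. The total failure probability is thus at most
$$n^{d+1}(7/9)^t+t(n+1)^{2d}(3/4)^t.$$
Both $(7/9)^t$ and $(3/4)^t$ are at most $(n+1)^{-5d}$, so this sum is less than one. ∎

### A.2 Probing the Links

**Lemma 7.** *There are $O(n^{d-1}\log n)$ filters with the following property. Any complex $L$ of dimension at most $d$ with the same diagrams as $K$ contains $C$ and has the same simplices as $K$ below dimension $d$.*

*Proof.* First, for every set of at most $d-1$ nodes, include a filter that has this set as a prefix. By Lemma 1(a) and Möbius inversion, $K$ and $L$ have the same simplices with at most $d-1$ nodes.

Now let $W$ be a set of $d-1$ nodes. Its link $\Lambda$ in $L$ is a graph, possibly empty. The nodes of $\Lambda$ are the $y\notin W$ with $W\cup\{y\}\in L$. Its edges are the pairs $xy$ outside $W$ with $W\cup\{x,y\}\in L$.

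Given an order of $V\setminus W$, a *probe* of $W$ consists of one filter for each $A\subseteq W$. This filter lists $A$, then $V\setminus W$ in the given order, and then $W\setminus A$. For every prefix $X$ of the given order, inclusion–exclusion gives
$$\sum_{A\subseteq W}(-1)^{|W\setminus A|}\chi(L[A\cup X])=(-1)^d\bigl(\mathbf 1[W\in L]-\chi(\Lambda[X])\bigr).$$
Taking differences over consecutive prefixes, the $2^{d-1}$ diagrams of a probe reveal
$$\mathbf 1[y\in\Lambda]-\ell(y)\qquad\text{for every }y\notin W.\tag{3}$$
Here $\ell(y)$ is the number of earlier neighbors of $y$ in $\Lambda$, taken to be zero if $y\notin\Lambda$. We use probes in two ways.

*Simplices with $d$ nodes.* Label the nodes by distinct strings of $\lceil\log_2n\rceil$ bits. Probe every $W$ with the lexicographic order. For each $i$, also probe it with the lexicographic order obtained after flipping bit $i$ of every label.

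Let $n_i(y)$ count the neighbors of $y$ in $\Lambda$ whose labels first differ from that of $y$ at bit $i$. Flipping bit $i$ moves exactly these neighbors across $y$, all in the same direction. It therefore changes (3) by $\pm n_i(y)$, which reveals $n_i(y)$.

In the lexicographic order, $\ell(y)$ is the sum of $n_i(y)$ over the positions where the label of $y$ has a one. So (3) also reveals $\mathbf 1[y\in\Lambda]$. Hence $K$ and $L$ have the same simplices with $d$ nodes.

*Simplices of $C$.* Let $\sigma\in C$ be assigned to the facet $\tau$ by Lemma 5. Write $\sigma=\tau\cup\{x\}$, choose $y\in\tau$, and record an arc $y\to x$ for $W=\tau\setminus\{y\}$.

For each $W$, the recorded digraph has out-degree at most $6t$, so it splits into $6t$ digraphs of out-degree at most one. Each of these is 3-colorable, because none of its subgraphs has more edges than nodes. The arcs whose heads have a given color form node-disjoint stars. The arcs recorded for $W$ therefore split into at most $18t$ star forests.

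For each star forest we use two probes. Both list the stars one after another, followed by the unused nodes. They differ only in whether each center comes before or after its leaves. For a leaf $y$ with center $x$, the two values of (3) differ exactly when $xy$ is an edge of $\Lambda$. Since $C\subseteq K$, it follows that $C\subseteq L$.

We have used $O(\log n)$ probes for each of the $\binom n{d-1}$ sets $W$. ∎

### A.3 Proof of Theorem 3

Take the filters of Lemma 7. For each base order of Lemma 6, add the following filters:

- its $n$ cyclic shifts;
- for every set $A$ of at most $d-1$ nodes, the order obtained by moving $A$ to the end.

Since $d\ge2$, the total number of filters is $O(n^{d-1}\log n)$.

Suppose $L$ has dimension at most $d$ and the same diagrams as $K$. Let $I$ be a long interval of a base order. It is a prefix of a cyclic shift, so $\chi(L[I])=\chi(K[I])$. By Lemma 7 the lower-dimensional simplices agree, and therefore
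$$e_L(I)=e_K(I).\tag{4}$$

Let $A\subseteq I$ with $|A|\le d-1$. The set $I\setminus A$ is an interval of one of our filters, so Lemma 1(b) gives $z_L(I\setminus A)=z_K(I\setminus A)$. By Lemmas 6(b) and 7, the complex $L$ contains $B(I\setminus A)$, so $r_L(I\setminus A)\ge r_K(I\setminus A)$. Equation (1) now gives
$$e_L(I\setminus A)\ge e_K(I\setminus A).\tag{5}$$

We claim that (5) is always an equality. If $|I|\le d$, both sides vanish. Otherwise, sum (5) over all $A\subseteq I$ of a fixed size $j\le d-1$. Every $d$-simplex inside $I$ is counted $\binom{|I|-d-1}{j}$ times. The two sums are equal by (4), so each inequality in the sum is an equality.

Finally, let $\sigma$ be any set of $d+1$ nodes. By Lemma 6(a), there is a base order in which its first node $u$ lies in the left part and its last node $v$ lies in the right part. Let $I$ be the interval from $u$ to $v$. Inclusion–exclusion gives
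$$\mathbf 1[\sigma\in L]=\sum_{S\subseteq\sigma}(-1)^{|S|}\,e_L(I\setminus S),$$
and the same formula holds for $K$.

Removing $u$, $v$ or both from $I$ leaves a long interval, and $\sigma$ has only $d-1$ other nodes. Each set $I\setminus S$ is thus a long interval with at most $d-1$ nodes removed. By the equality in (5), every term is the same for $K$ and $L$. Hence the two complexes have the same $d$-simplices, and $L=K$. ∎
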